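# Conditional Random Fields and the Hybrid Loss: Sharp Generalisation Bounds for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Conditional Random Fields (CRFs) generalise when neither the number of labels nor the dimension is restricted. With $m$ examples and weights of norm at most $B$, the worst-case gap between true and empirical log loss has order $\min\{B,B^{3/2}/\sqrt m\}$. We also find the gap among models of any given risk, down to exponentially small risks. The upper and lower bounds match up to constants, with no logarithmic factors. We then construct problems on which maximum likelihood is polynomially worse than stochastic gradient descent, and show that they are the worst possible.

For the hybrid loss of Shi, Reid and Caetano, with weight $\alpha$ on the log loss, we prove an error bound with complexity term $B^2/(\alpha m)$ that holds for any number of labels. A matching construction shows that the factor $1/\alpha$ cannot be improved.

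## 1 Introduction

Generalisation bounds for structured prediction come in two main kinds. *Uniform* bounds hold for all weight vectors at once, so they apply however a model was trained, but the standard ones grow with the number of labels. *Stability* bounds avoid this growth but cover only particular algorithms. The difference matters because the number of labels is usually exponential in the size of the output.

Shi, Reid and Caetano [21] combine the log loss of a CRF and the hinge loss of a Support Vector Machine (SVM), with weights $\alpha$ and $1-\alpha$. For $k$ labels they state a uniform PAC-Bayes margin bound whose complexity term contains the factor $\ln(mk)/(1-\alpha)$. They point out that it says nothing at $\alpha=1$, and that they know of no such bound for the log loss.

We ask how far the dependence on $k$ and $\alpha$ can be improved. It turns out that the log loss is the best-behaved member of the family. After reviewing the setting and the known bounds (§2), we prove a uniform bound for the log loss that involves neither $k$, nor the dimension, nor $\ln m$ (§3.1). We show that it is optimal, and that allowing arbitrarily many labels costs a factor of order $\sqrt B$ over the usual binary bound (§3.2). We then analyse maximum likelihood (§3.3) and find the optimal dependence on $\alpha$ for the hybrid loss (§3.4). Finally, we give the distributions that establish the lower bounds (§4).

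## 2 Losses for Structured Prediction

A *problem* consists of a set $\mathcal Y$ of $k\ge2$ labels, a distribution $D$ of examples $z=(x,y)\in\mathcal X\times\mathcal Y$, and a feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$. Both $k$ and $d$ are finite but arbitrary. We fix the scale by assuming
$$\|\phi(x,y)-\phi(x,y')\|\le1\qquad\text{for all }x,y,y'.\tag{1}$$
A weight vector $w$ assigns scores $f_y=\langle w,\phi(x,y)\rangle$ and has *margin* $M(w,z)=f_y-\max_{y'\ne y}f_{y'}$. The log, hinge and hybrid losses are
$$\ell_L=\ln\Big(1+\sum_{y'\ne y}e^{f_{y'}-f_y}\Big),\qquad \ell_H=[1-M]_+,\qquad \ell_\alpha=\alpha\ell_L+(1-\alpha)\ell_H .$$
The log loss is convex and 1-Lipschitz in $w$, and equals $\ln k$ at $w=0$.

Let $S$ be a sample of $m$ independent examples. We write $L_D(w)$ and $L_S(w)$ for the true and empirical means of $\ell_L$, and $L_D^\alpha(w)$ and $L_S^\alpha(w)$ for those of $\ell_\alpha$. The *error* is $e_D(w)=\mathbb P_D[M(w,z)\le0]$, with empirical version $e_S(w)$. A bound is *label-free* if it depends on neither $k$ nor $d$.

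### 2.1 Known Generalisation Bounds

Suppose $\|w\|\le B$. For two labels, the contraction lemma bounds the expected uniform gap by $2B/\sqrt m$ [19]. For structured outputs, the bounds of Cortes et al. [7] grow polynomially with the number of labels per factor. The covering arguments of Lei et al. [13] and Mustafa et al. [16] reduce this to $B/\sqrt m$ times logarithms of $k$, $m$ and $B$.

Faster, *optimistic* rates hold for models of small risk $r$. Srebro, Sridharan and Tewari [22] obtain $B\sqrt{r/m}+B^2/m$ for smooth scalar losses, up to powers of $\ln m$. Reeve and Kabán [17] extend such rates to many labels, with powers of $\ln(km)$.

Label-free excess risk of order $B/\sqrt m$ is known for stochastic gradient descent and for suitably regularised risk minimisation [16, 20]. There are also bounds on the log loss of Bayesian and randomised predictors [10, 11]. Those results concern particular predictors rather than every $w$ in a ball. For general convex Lipschitz losses, dimension-free uniform convergence is impossible [9, 20].

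## 3 Generalisation for Any Number of Labels

### 3.1 A Bound for the Log Loss

Our first result removes all logarithms of $k$, $m$ and $B$ from the optimistic rate.

**Theorem 1 (Label-Free Bound).** *The following hold for every problem.*

*(a) If a learning algorithm returns $W=W(S)$ with $\mathbb E\|W\|^2<\infty$, then*
$$\Big|\sqrt{\mathbb E L_D(W)}-\sqrt{\mathbb E L_S(W)}\Big|\le20\sqrt{\frac{\mathbb E\|W\|^2}{m}}.$$

*(b) For any $B,\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w$ with $\|w\|\le B$ satisfies*
$$|L_D(w)-L_S(w)|\le\theta\big(L_D(w)+L_S(w)\big)+\frac{200B^2+8B\ln(2/\delta)}{\theta m}.$$

For example, $\theta=1/3$ gives $L_D\le2L_S+O\big((B^2+B\ln(2/\delta))/m\big)$ throughout the ball. We do not know of an earlier uniform bound of this order, even for binary logistic regression.

The proof, in Appendix A, has two steps. First, we write the log loss *exactly* as a sum of Gaussian averages of bounded, nonnegative losses, one for each variance $t=2^j$. Each summand has the form that PAC-Bayes arguments need. However, treating the summands separately charges $\|w\|^2$ once per variance and loses a logarithm. Second, we avoid this loss by using the information shared by *two independent* perturbations of $W$. After weighting by $t$, these informations sum to at most $\mathbb E\|W\|^2$.

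Multiscale PAC-Bayes and information-theoretic arguments appear in [1, 2, 14], and Gaussian perturbation of the logistic loss in [11]. What we add is the exact decomposition and the use of two perturbations.

### 3.2 The Exact Generalisation Gap

For $r\in(0,\infty]$ define
$$\Delta(m,B,r)=\sup_{\text{problems}}\ \mathbb E\,\max\big\{L_D(w)-L_S(w):\ \|w\|\le B,\ L_D(w)\le r\big\},$$
where the supremum is over problems for which such a $w$ exists.

**Theorem 2 (Exact Gap).** *Let $m\ge1$, $B\ge16$ and $r\ge2e^{-B/8}$, and put $\bar r=\min\{r,B\}$. Then*
$$\frac1{256}\min\Big\{\bar r,\,B\sqrt{\frac{\bar r}m}\Big\}\ \le\ \Delta(m,B,r)\ \le\ 100\min\Big\{\bar r,\,B\sqrt{\frac{\bar r}m}\Big\}.$$
*The lower bound uses at most $e^{B/8}$ labels.*

The lower bound is proved in §4.1 and the upper bound in Appendix B. Every $w$ in the ball has risk at least $\ln(1+e^{-B})$, so the range of $r$ is complete up to the constant in the exponent.

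Taking $r=\infty$ and $m\ge B$ gives a gap of order $B^{3/2}/\sqrt m$. Thus the logarithms in the bounds of §2.1 cannot simply be deleted. They can be replaced by $\sqrt B$, and by no function of $B$ of smaller order.

### 3.3 Maximum Likelihood

A large uniform gap need not affect the model that is actually fitted. We therefore consider a minimiser $\hat w$ of $L_S$ over $\|w\|\le B$, and its expected excess risk
$$\mathcal E=\mathbb E L_D(\hat w)-\min_{\|w\|\le B}L_D(w).$$

**Theorem 3 (Maximum Likelihood).** *For every problem and every choice of minimiser,*
$$\mathcal E\le84\frac B{\sqrt m}+880\frac{B^2}m .$$
*If $B\le m\le B^2/100$, there is a problem on which every choice of minimiser has $\mathcal E\ge B^2/(150m)$.*

The proofs are in §4.2 and Appendix B. Once $m\ge B^2$, maximum likelihood has the same $B/\sqrt m$ guarantee as stochastic gradient descent, for any number of labels. For $B\le m\le B^2/100$ its worst-case excess risk has order exactly $B^2/m$, which is worse by a factor of up to order $\sqrt B$.

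### 3.4 Error Bound for the Hybrid Loss

The log loss is the only hybrid loss with label-free uniform convergence. Indeed, §4.1 gives a problem with $4^m$ labels on which, for every sample, some $w$ in the ball has
$$L_D^\alpha(w)-L_S^\alpha(w)\ge(1-\alpha)B/8.\tag{2}$$
Nevertheless, any positive weight on the log loss gives a label-free bound on the *error*.

**Theorem 4 (Optimal Dependence on $\alpha$).**

*(a) For every problem, $\alpha\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $w$ satisfy*
$$e_D(w)\le9L_S^\alpha(w)+\frac{32\|w\|^2}{\alpha m}+\frac{4\ln(1/\delta)}m .$$

*(b) Let $K\ge1$, $\alpha\in[0,1]$, $k\ge2$ and $B\ge5\ln(32K)$. With $1/0=\infty$, put*
$$\Lambda=\min\{1/\alpha,\ln k\},\qquad c=\frac1{1280K\ln^2(32K)}.$$
*If $m\le cB^2\Lambda$ or $B\ge2\Lambda+2\ln(32Km)$, then some problem with at most $k$ labels has*
$$\mathbb E\sup_{\|w\|\le B}\big[e_D(w)-KL^\alpha_S(w)\big]\ge\frac14\min\Big\{1,\frac{cB^2\Lambda}m\Big\}.$$

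Part (a) is proved in Appendix C and part (b) in §4.1. Together they show that $1/\alpha$ is the optimal order of the coefficient of $\|w\|^2/m$, even if 9 is replaced by any larger constant.

The empirical term in [21] is the margin error, whereas ours is the hybrid loss. This change is necessary for a label-free bound. At $\alpha=0$, our construction has no empirical margin errors and has constant true error until $m$ is of order $B^2\ln k$. That special case is essentially the phenomenon found by Daniely and Shalev-Shwartz [8].

## 4 Constructions

Both constructions reserve a coordinate for each subset of a block of observations, as in [8, 9, 20]. The additional constraint for a CRF is that one label among $2^n$ equally scored labels has a large effect on the partition function only when its score rises by order $n$. This ties the block size to the norm.

### 4.1 Subset Problems

Fix integers $n,J\ge1$ and a probability $p\le1/(Jn)$. The labels are the $2^n$ subsets of $[n]=\{1,\dots,n\}$, and the true label is always $\emptyset$. Each observation $(j,i)\in[J]\times[n]$ has probability $p$. One further observation $\star$ takes the remaining mass.

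Let $e_0$, $e_\star$ and $e_{j,A}$, for $j\in[J]$ and $A\subseteq[n]$, be orthonormal. Set $\phi(x,\emptyset)=0$ and, for $A\ne\emptyset$,
$$\phi(\star,A)=-e_\star,\qquad \phi((j,i),A)=\frac{\mathbf 1[i\in A]\,e_{j,A}-e_0}{\sqrt2}.$$
These features satisfy (1). Given $\gamma,\gamma_\star>0$ and sets $A_1,\dots,A_J$, let
$$w=\gamma_\star e_\star+\sqrt2\,\gamma\Big(e_0+2\sum_je_{j,A_j}\Big),\qquad\text{so that}\qquad\|w\|^2\le\gamma_\star^2+10J\gamma^2.\tag{3}$$
The true label always scores 0. At $\star$, all wrong labels score $-\gamma_\star$. At $(j,i)$ they all score $-\gamma$, except that $A_j$ scores $+\gamma$ when $i\in A_j$.

**Lower bound in Theorem 2.** Take
$$J=1,\qquad\gamma=\gamma_\star=B/4,\qquad n=\lfloor B/8\rfloor,\qquad p=\frac{\bar r}{Bn}.$$
Then $\|w\|\le B$, $n\ge B/16$ and $p\le1/n\le1/2$. At $\star$ and outside $A_1$ the log loss is
$$\ell_0=\ln\big(1+(2^n-1)e^{-\gamma}\big)\le e^{-B/8}.$$
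On $A_1$ it has a constant value in $[\gamma,\gamma+1]$, which we write as $\ell_0+h$ with $B/8\le h\le B/2$. Hence every choice of $A_1$ gives $L_D(w)\le e^{-B/8}+\bar r/2\le r$.

Let $N_i$ count the occurrences of $(1,i)$ in $S$, and choose $A_1=\{i:N_i<mp\}$. Then
$$\mathbb E[L_D(w)-L_S(w)]=h\sum_i\mathbb E\,[p-N_i/m]_+=\frac{hn}{2m}\,\mathbb E|N_1-mp|.$$
The binomial variable $N_1$ has variance $\sigma^2\ge mp/2$ and fourth central moment at most $\sigma^2+3\sigma^4$. Hölder's inequality gives
$$\mathbb E|N_1-mp|\ge\frac{\sigma^3}{\sqrt{\sigma^2+3\sigma^4}}\ge\frac14\min\{mp,\sqrt{mp}\}.$$
The expected gap is therefore at least $\frac1{64}\min\{\bar r,\sqrt{Bn\bar r/m}\}$. Using $n\ge B/16$ completes the proof. ∎

**Proof of (2).** Take $J=1$, $n=2m$, $p=1/n$ and $\gamma=\gamma_\star=B/4$. Let $A_1$ be the set of unseen indices, which has mass at least $1/2$. The loss is constant outside $A_1$. On $A_1$ the log loss is larger, and the hinge loss is larger by at least $\gamma$. ∎

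**Proof of Theorem 4(b).** Put $\eta=1/(8K)$ and take
$$\gamma=\ln(32K),\quad\gamma_\star=\frac B2,\quad n=\Big\lceil\frac{\eta\Lambda}2\Big\rceil,\quad J=\Big\lfloor\frac{B^2}{20\gamma^2}\Big\rfloor,\quad p=\min\Big\{\frac1{Jn},\frac1{2m}\Big\}.$$
Either $n=1$ or $n\le\eta\Lambda\le\ln k$, so $2^n\le k$. By (3), $\|w\|\le B$. Since $B\ge5\gamma$, we have $J\ge1$ and hence $J\ge B^2/(40\gamma^2)$. The observations $(j,i)$ therefore have total mass
$$\pi=\min\Big\{1,\frac{Jn}{2m}\Big\}\ge\min\Big\{1,\frac{cB^2\Lambda}m\Big\}.$$

Let $A_j$ be the set of $i$ for which $(j,i)$ is unseen. All these observations are misclassified, so $\mathbb E e_D(w)\ge\pi(1-p)^m\ge\pi/2$.

At a seen observation $(j,i)$ the hinge loss is zero, and
$$\ell_\alpha\le\alpha\ln\big(2^{n-1}(1+2e^{-\gamma})\big)\le\alpha(n-1)+2e^{-\gamma}\le\eta .$$
These observations contribute at most $K\eta\pi=\pi/8$ to $K\,\mathbb E L_S^\alpha(w)$.

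If $m\le cB^2\Lambda$, then $\pi=1$ and $\star$ contributes nothing. Otherwise $B\ge2\Lambda+2\ln(32Km)$, so the loss at $\star$ is at most
$$2^ne^{-B/2}\le2e^{\Lambda-B/2}\le\frac1{16Km}.$$
Its contribution is then at most $1/(16m)\le\pi/8$. In both cases $\mathbb E[e_D(w)-KL_S^\alpha(w)]\ge\pi/4$. ∎

### 4.2 A Hard Problem for Maximum Likelihood

We now make the likelihood itself select the set of unseen observations.

**Lower bound in Theorem 3.** Let $n=\lfloor B^2/(13m)\rfloor$ and $J=\lceil2m/n\rceil$. The assumptions give $7\le n\le m$ and $J\le3m/n$. In particular,
$$4n^2J\le12nm<B^2.\tag{4}$$
The observation $(j,i)$ is uniform on $[J]\times[n]$. The weight vector has one block $w_j=(w_{j,A})_{A\subseteq[n]}$ for each $j$. Define
$$\omega(s)=2^ne^{as}+(2^n+1)e^{-as},\qquad a=\frac{\ln(1+2^{-n})}{4n}.$$
This function is strictly convex, with its minimum at $s=2n$. For a large integer $N$ put
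$$Z_{j,i}(w)=\sum_{A\ni i}2\cosh\frac{w_{j,A}}2+N^{-1}\omega\Big(\sum_Aw_{j,A}\Big)+\sum_AN^{-|A|-2}\,2\cosh\frac{w_{j,A}}2.\tag{5}$$

The function $N^{n+2}Z_{j,i}$ is a sum of terms $e^{\langle v,w\rangle}$ with $\|v\|\le1/2$ and positive integer multiplicities. The total multiplicity is the same for all $(j,i)$. Give the true label feature vector 0, and create one wrong label with feature vector $v$ for each term, counted with multiplicity. Then (1) holds and $\ell_L=\ln(1+N^{n+2}Z_{j,i})$.

Let $Z^0$ be the result of replacing every $\cosh$, and $\omega$, in (5) by its minimum value. It does not depend on $(j,i)$, and $Z^0\to2^n$ as $N\to\infty$. Up to an additive constant, the loss is
$$\lambda_{j,i}(w)=\ln\frac{N^{-n-2}+Z_{j,i}(w)}{N^{-n-2}+Z^0}\ge0 .$$

The unconstrained minimisation of $L_S$ separates over blocks. Consider a block $j$ that contains a sample point. Its empirical loss tends to infinity with $\|w_j\|$, so it has a minimiser. Let $U$ be its set of unseen indices and let $u=|U|$. Below, implied constants depend only on $n$ and $m$.

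The vector with $w_{j,U}=2n$ and all other coordinates zero gives $\lambda_{j,i}=O(N^{-u-2})$ for every seen $i$. Since the $\lambda_{j,i}$ are nonnegative, the same estimate holds at every minimiser. Hence, at a minimiser,
$$Z_{j,i}-Z^0=O(N^{-u-2})\qquad\text{for every seen }i.$$
Each $A\ne U$ either contains a seen index or is a proper subset of $U$. In either case $2\cosh(w_{j,A}/2)$ has coefficient at least $N^{-u-1}$ in $Z_{j,i}$ for some seen $i$. The same is true of $\omega$. Each of these functions is therefore within $O(1/N)$ of its minimum. It follows that $w_{j,A}\to0$ for $A\ne U$, and that $w_{j,U}\to2n$.

There are finitely many possible samples, so this convergence is uniform over them. For large $N$, (4) shows that the blockwise minimisers, completed by zero on the unseen blocks, lie in the ball. Every constrained minimiser is then an unconstrained one. It satisfies
$$\lambda_{j,i}(\hat w)\ge n(1-\ln2)-o(1)$$
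whenever $(j,i)$ is unseen and its block is seen. That event has probability
$$\Big(1-\frac1{Jn}\Big)^m-\Big(1-\frac1J\Big)^m\ge\frac12-e^{-n/3}\ge0.4 .$$

Finally, the vector with $w_{j,\emptyset}=2n$ for all $j$, and all other coordinates zero, lies in the ball and has $\lambda_{j,i}=o(1)$ everywhere. For large $N$ we obtain $\mathcal E\ge n/10$. Since $n\ge\frac78\cdot\frac{B^2}{13m}$, this is at least $B^2/(150m)$. ∎

## 5 Conclusion and Discussion

The number of labels can be removed from uniform generalisation bounds for CRFs, and we have found the price of doing so up to constants. The margin bound of Shi, Reid and Caetano deteriorates as the hybrid approaches the log loss. Label-free bounds behave in the opposite way. The log loss converges uniformly, every other hybrid with $\alpha>0$ still controls the error at a cost of $1/\alpha$, and the hinge loss does neither.

### 5.1 Future Work

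Our upper bounds cover all feature maps satisfying (1). The lower bounds use general feature maps in high dimension, and we do not know whether chain models with a fixed tag set attain them. It would also be useful to reduce the constants, which we have not tried to optimise.

## A Proof for the Label-Free Bound

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and write $P_tf(w)=\mathbb Ef(w+\sqrt t\,G)$. Let $T=\{2^j:j\in\mathbb Z\}$. Besides the chain rule and the data processing inequality for mutual information, we use two standard facts [4].

- The *variational formula*: $\ln\mathbb E_Pe^F=\sup_Q\{\mathbb E_QF-\mathrm{KL}(Q\|P)\}$.
- The *Gaussian Poincaré inequality*: $\operatorname{Var}f(w+\sqrt t\,G)\le t\,P_t(\|\nabla f\|^2)(w)$ for smooth $f$.

Let $\epsilon$ be uniform on $\{\pm1\}^m$, let $U$ be any random variable, and let $a$ be a bounded map into $\mathbb R^m$. Then
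$$\mathbb E\langle\epsilon,a(U)\rangle\le\sqrt{2I(\epsilon;U)\,\mathbb E\|a(U)\|^2}.\tag{6}$$
This is a form of the inequality of [18]. To check it, let $F=\lambda\langle\epsilon,a(U)\rangle-\lambda^2\|a(U)\|^2/2$. Under the product of the marginals, $\mathbb Ee^F\le1$. The variational formula gives $\mathbb EF\le I(\epsilon;U)$ under the joint law, and optimising over $\lambda>0$ gives (6).

Let $\Psi$ be the class of functions
$$\psi=\ln(1+Z),\qquad Z(w)=\sum_lc_le^{\langle v_l,w\rangle},\qquad c_l>0,\quad\|v_l\|\le1,$$
where the sum is finite. By (1), $\ell_L(\cdot,z)\in\Psi$ for every $z$.

**Lemma 5 (Decomposition).** *For every $\psi\in\Psi$ there are smooth functions $h_t$, $t\in T$, such that*
$$\psi=\sum_{t\in T}P_th_t,\qquad0\le h_t\le t,\qquad P_th_t\le t\psi,\qquad P_t(\|\nabla h_t\|^2)\le\frac{8\psi}t .$$

*Proof.* For $s\ge0$ let
$$\psi_s=\ln(1+e^{-s}Z),\qquad q_s=-\partial_s\psi_s=\frac{e^{-s}Z}{1+e^{-s}Z}.$$
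The function $q_s$ decreases in $s$ and $\int_0^\infty q_s\,ds=\psi$. Also $q_0=Z/(1+Z)\le\psi$. Hence $q_s\le\min\{1,\psi,\psi/s\}$. Since $\|\nabla Z\|\le Z$, we have $\|\nabla\psi_s\|\le q_s$.

The Gaussian moment generating function gives $P_tZ\le e^{t/2}Z$. Both $\psi_s$ and $q_s$ are increasing concave functions of $Z$, while $\psi_s$ is convex in $w$. For $s\ge t/2$, Jensen's inequality therefore gives
$$\psi_s\le P_t\psi_s\le\psi_{s-t/2},\qquad P_tq_s\le q_{s-t/2}.\tag{7}$$

Define $h_t=\psi_t-P_t\psi_{2t}$. By (7),
$$0\le\psi_t-\psi_{3t/2}\le h_t\le\psi_t-\psi_{2t}\le tq_t .$$
Thus $0\le h_t\le t$ and $P_th_t\le tq_{t/2}\le t\psi$. Next, $\|\nabla h_t\|\le q_t+P_tq_{2t}\le2q_t$, so
$$P_t(\|\nabla h_t\|^2)\le4P_tq_t\le4q_{t/2}\le8\psi/t.$$
Finally, the terms $P_th_t=P_t\psi_t-P_{2t}\psi_{2t}$ telescope. By (7), $P_t\psi_t$ lies between $\psi_t$ and $\psi_{t/2}$, so it tends to $\psi$ as $t\to0$ and to 0 as $t\to\infty$. ∎

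The next lemma was suggested by the way rates share one power budget in a Gaussian broadcast channel [3].

**Lemma 6 (Two Perturbations).** *Let $W$ take finitely many values in $\mathbb R^d$, and let $V=\mathbb E\|W\|^2$. Put $X_t=W+\sqrt t\,G$ and $X_t'=W+\sqrt t\,G'$, where $G,G'$ are standard Gaussian and $W,G,G'$ are independent. Then $I_t=I(W;X_t)$ and $C_t=I(X_t;X_t')$ satisfy*
$$I_t\le\frac V{2t},\qquad\sum_{t\in T}tC_t\le V.$$

*Proof.* The first claim follows from $I_t\le\mathbb E\,\mathrm{KL}\big(\mathcal N(W,t\,\mathrm{Id})\,\|\,\mathcal N(0,t\,\mathrm{Id})\big)$.

The average $(X_t+X_t')/2$ is a sufficient statistic for $W$ and has noise variance $t/2$. Since $X_t$ and $X_t'$ are independent given $W$, the chain rule gives
$$I_{t/2}=I(W;X_t,X_t')=2I_t-C_t.$$
Hence $tC_t=2\big(tI_t-\tfrac t2I_{t/2}\big)$. These nonnegative terms telescope, and their sum over $t_0\le t\le t_1$ is at most $2t_1I_{t_1}\le V$. ∎

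**Lemma 7 (Main Inequality).** *Let $\psi_1,\dots,\psi_m\in\Psi$ and let $\epsilon$ be uniform on $\{\pm1\}^m$. Let $W$ take finitely many values and have any joint distribution with $\epsilon$. Then*
$$\mathbb E\sum_i\epsilon_i\psi_i(W)\le14\sqrt{\mathbb E\|W\|^2\cdot\mathbb E\sum_i\psi_i(W)} .$$

*Proof.* Use the notation of Lemma 6, with $G,G'$ independent of $(\epsilon,W)$. Apply Lemma 5 to each of the $m$ functions, and collect the resulting pieces in vectors $a_t=(h_{t,1},\dots,h_{t,m})$. Put
$$R=\mathbb E\sum_i\psi_i(W),\qquad R_t=\mathbb E\sum_ih_{t,i}(X_t),\qquad E_t=\mathbb E\langle\epsilon,a_t(X_t)\rangle.$$
We must bound $\sum_tE_t$. Lemma 5 gives
$$\sum_tR_t=R,\qquad R_t\le tR,\qquad\mathbb E\|a_t(X_t)\|^2\le tR_t.$$

First let $t\le4$. Data processing gives $I(\epsilon;X_t)\le I_t$, so by (6),
$$E_t\le\sqrt{2I_t\,tR_t}\le\sqrt{tVR}.$$

Now let $t\ge8$. Given $X_t$, draw $\tilde X_t$ from the conditional law of $X_t'$ given $X_t$, using fresh randomness. Then $(X_t,\tilde X_t)$ has the law of $(X_t,X_t')$, and $\epsilon\to X_t\to\tilde X_t$ is a Markov chain. Consequently,
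$$I(\epsilon;\tilde X_t)\le C_t,\qquad I(\epsilon;X_t,\tilde X_t)=I(\epsilon;X_t)\le I_t.$$
The Poincaré inequality, applied conditionally on $W$, and Lemma 5 give
$$\mathbb E\|a_t(X_t)-a_t(\tilde X_t)\|^2=2\sum_i\mathbb E\operatorname{Var}\big(h_{t,i}(X_t)\mid W\big)\le16R.$$
Write $a_t(X_t)=a_t(\tilde X_t)+\big(a_t(X_t)-a_t(\tilde X_t)\big)$ and apply (6) to each part. This yields
$$E_t\le\sqrt{2tC_tR_t}+4\sqrt{VR/t}.$$

By Cauchy–Schwarz and Lemma 6, $\sum_t\sqrt{2tC_tR_t}\le\sqrt{2VR}$. Summing over $t\in T$,
$$\sum_tE_t\le\sqrt{VR}\,\Big(\sum_{t\le4}\sqrt t+\sqrt2+\sum_{t\ge8}\frac4{\sqrt t}\Big)=(6+5\sqrt2)\sqrt{VR}\le14\sqrt{VR}.\qquad∎$$

**Proof of Theorem 1(a).** As in [23], draw $2m$ independent examples $z_{i,\pm}$ and independent uniform signs $\epsilon_i$. Then $S=(z_{i,\epsilon_i})_i$ and $S'=(z_{i,-\epsilon_i})_i$ are independent samples from $D$. Put
$$d_i(w)=\ell_L(w,z_{i,-})-\ell_L(w,z_{i,+}),\qquad s_i(w)=\ell_L(w,z_{i,-})+\ell_L(w,z_{i,+}).$$
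Thus $\sum_i\epsilon_id_i=m(L_{S'}-L_S)$ and $\sum_is_i=m(L_{S'}+L_S)$.

Condition on the $2m$ examples and on any internal randomness of the algorithm. Now $W$ takes finitely many values. Apply Lemma 7 to the two halves of $d_i$, with signs $\epsilon$ and $-\epsilon$ in either order. Since $14\sqrt2\le20$,
$$\Big|\mathbb E\sum_i\epsilon_id_i(W)\Big|\le20\sqrt{\mathbb E\|W\|^2\cdot\mathbb E\sum_is_i(W)} .\tag{8}$$
By Cauchy–Schwarz, (8) remains true when the conditioning is removed. With $a=\mathbb EL_D(W)$ and $b=\mathbb EL_S(W)$, it reads
$$|a-b|\le20\sqrt{\mathbb E\|W\|^2(a+b)/m}.$$
Dividing by $\sqrt a+\sqrt b\ge\sqrt{a+b}$ proves the claim. ∎

This argument applies to any loss with finite expectations that lies in $\Psi$ for each $z$. We use this in Appendix B.

**Proof of Theorem 1(b).** Fix the $2m$ examples. On the ball, $|d_i|\le2B$ and $|d_i|\le s_i$, so $d_i^2\le2Bs_i$. Let
$$F(\epsilon)=\max_{\|w\|\le B}\sum_i\big(\epsilon_id_i(w)-\theta s_i(w)\big),$$
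and let $W(\epsilon)$ be a maximiser. Suppose $\epsilon$ has an arbitrary law $Q$, with divergence $\kappa$ from the uniform law.

We use Marton's coupling [15]. Let $\mu_i=\mathbb E_Q[\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1}]$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E\mu_i^2\le2\kappa$. When $\epsilon_i\mu_i>0$, flip $\epsilon_i$ with probability $|\mu_i|/(1+|\mu_i|)$, using a fresh coin. Otherwise leave it unchanged. Call the result $\epsilon_i'$. Each $\epsilon_i'$ is uniform given the past, so $\epsilon'$ is uniform. Moreover, $\mathbb P[\epsilon_i'\ne\epsilon_i\mid\epsilon]\le|\mu_i|$.

Let $R=\mathbb E_Q\sum_is_i(W)$. Lemma 7 allows any joint distribution, so (8) applies to the pair $(\epsilon',W)$. Therefore
$$\begin{aligned}\mathbb E_QF&\le20B\sqrt R+2\,\mathbb E\sum_i|\mu_i||d_i(W)|-\theta R\\&\le\big(20B+4\sqrt{B\kappa}\big)\sqrt R-\theta R\\&\le\frac{(20B+4\sqrt{B\kappa})^2}{4\theta}\le\frac{200B^2+8B\kappa}\theta .\end{aligned}$$
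With $\lambda=\theta/(8B)$, the variational formula gives $\mathbb Ee^{\lambda F}\le e^{200\lambda B^2/\theta}$ for uniform signs.

Average over the examples, and use Jensen's inequality to integrate out $S'$. The same exponential bound then holds with $F$ replaced by
$$m\max_{\|w\|\le B}\big[L_D-L_S-\theta(L_D+L_S)\big].$$
Markov's inequality gives one direction of the claim, with failure probability $\delta/2$. Replacing $d_i$ by $-d_i$ gives the other. ∎

## B Proofs for the Exact Gap and Maximum Likelihood

**Upper bound in Theorem 2.** The gap is at most $r$ because losses are nonnegative. It is at most $2B$ because $|\ell_L-\ln k|\le B$.

Let $W$ attain the maximum in the definition of $\Delta$. If the expected gap is positive, then $\mathbb EL_S(W)\le\mathbb EL_D(W)\le r$. Theorem 1(a) then bounds it by $40B\sqrt{r/m}$.

It remains to prove the bound $100B^{3/2}/\sqrt m$. We use symmetrisation, which bounds the expected uniform gap by twice the Rademacher average. We also use the contraction lemma, by which composition with a $C$-Lipschitz scalar map increases that average by a factor of at most $C$ [19, Chapter 26].

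On the ball, $u=\ell_L-\ln k+B$ lies in $[0,2B]$. The function $\psi=\ln(1+e^u)$ belongs to $\Psi$, and on the ball it lies in $[\ln2,2B+1]$. On this range $u=\ln(e^\psi-1)$ is a 2-Lipschitz function of $\psi$. Applying Lemma 7 to a maximiser gives
$$\mathbb E\max_{\|w\|\le B}(L_D-L_S)\le\frac4m\,\mathbb E\max_{\|w\|\le B}\sum_i\epsilon_i\psi(w,z_i)\le56B\sqrt{\frac{2B+1}m}\le\frac{100B^{3/2}}{\sqrt m}.\qquad∎$$

**Upper bound in Theorem 3.** Following [5], we split the excess loss into a linear term and a nonnegative remainder. Let $w^*$ minimise $L_D$ over the ball, and put
$$g(z)=\nabla\ell_L(w^*,z),\qquad b(w,z)=\ell_L(w,z)-\ell_L(w^*,z)-\langle g(z),w-w^*\rangle\ge0.$$
Subscripts $D$ and $S$ denote true and empirical means. Let $\tau=B/\sqrt m$.

Optimality of $w^*$ gives $u:=\langle g_D,\hat w-w^*\rangle\ge0$. Since $L_S(\hat w)\le L_S(w^*)$, we have $b_S(\hat w)+u\le\langle g_D-g_S,\hat w-w^*\rangle$. As $\|g(z)\|\le1$, we have $\mathbb E\|g_D-g_S\|\le1/\sqrt m$, and so
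$$\mathbb Eb_S(\hat w)+\mathbb Eu\le2\tau.\tag{9}$$

Let $p^*$ be the label distribution of the CRF $w^*$ at $x$, and let $\bar\phi$ be the mean of $\phi(x,\cdot)$ under it. Then
$$e^{b(w,z)}=\sum_{y'}p^*_{y'}\exp\langle\phi(x,y')-\bar\phi,\,w-w^*\rangle .$$
By (1), $\|\phi(x,y')-\bar\phi\|\le1$. Hence $\psi=\ln(1+e^b)$ belongs to $\Psi$. Since $b\ge0$, it satisfies $\ln2+b/2\le\psi\le\ln2+b$.

By (9), $\mathbb E\psi_S(\hat w)\le\ln2+2\tau\le(1+\tau)^2$. Theorem 1(a), applied to the loss $\psi$, gives
$$\mathbb E\psi_D(\hat w)\le\mathbb E\psi_S(\hat w)+40\tau(1+\tau)+400\tau^2 .$$
Thus $\mathbb Eb_D(\hat w)\le2\,\mathbb Eb_S(\hat w)+80\tau+880\tau^2$. Combining this with (9),
$$\mathcal E=\mathbb Eb_D(\hat w)+\mathbb Eu\le84\tau+880\tau^2.\qquad∎$$

## C Proof for the Hybrid Error Bound

**Proof of Theorem 4(a).** We use Gaussian posteriors as in [12] and a PAC-Bayes inequality of the type in [6]. Let $t=\alpha/16$. Take the prior $P=\mathcal N(0,t\,\mathrm{Id})$ and the posteriors $Q_w=\mathcal N(w,t\,\mathrm{Id})$, so that $\mathrm{KL}(Q_w\|P)=8\|w\|^2/\alpha$. Write
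$$\Gamma(w,z)=\mathbb P_{w'\sim Q_w}[M(w',z)\le0].$$
We first show that
$$\tfrac12\,\mathbf 1[M(w,z)\le0]\le\Gamma(w,z)\le3\ell_\alpha(w,z).\tag{10}$$
The left inequality follows from the symmetry of the Gaussian, applied to one competing label.

The right inequality is trivial unless $\ell_\alpha<1/3$. In that case $\ell_L<1/(3\alpha)$. Also $M>1/2$, since otherwise both constituent losses would exceed $1/3$. A wrong label that trails the true one by $s>1/2$ catches up with probability at most
$$e^{-s^2/(2t)}\le e^{-4s/\alpha}\le e^{-s}e^{-3/(2\alpha)}.$$
Summing over the wrong labels, and using $e^x-1\le xe^x$ and $e^{-1/\alpha}\le\alpha$, gives
$$\Gamma\le(e^{\ell_L}-1)e^{-3/(2\alpha)}\le\ell_Le^{-1/\alpha}\le\alpha\ell_L\le\ell_\alpha .$$
This proves (10).

For each fixed $w'$,
$$\mathbb E_S\,2^{-me_S(w')}=\big(1-e_D(w')/2\big)^m\le e^{-me_D(w')/2}.$$
Hence $\mathbb E_S\mathbb E_{w'\sim P}\exp\big(m[e_D(w')/2-e_S(w')\ln2]\big)\le1$. By Markov's inequality and the variational formula, with probability at least $1-\delta$, all $w$ satisfy
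$$\tfrac12\,\mathbb E_{Q_w}e_D\le\ln2\cdot\mathbb E_{Q_w}e_S+\frac{8\|w\|^2/\alpha+\ln(1/\delta)}m .$$
By (10), the left side is at least $e_D(w)/4$, and $\mathbb E_{Q_w}e_S\le3L_S^\alpha(w)$. Since $12\ln2<9$, the theorem follows. ∎
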